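# Maximum conditional likelihood estimation for single-index models with infinite variance: the critical tail index is $4-2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The index of a single-index model can be estimated by maximising a leave-one-out kernel conditional likelihood jointly with its two smoothing parameters. We study this procedure with the Gaussian kernel and unrestricted smoothing parameters. The covariates are bounded, with Lipschitz index densities, and the link is continuous. The errors are additive, independent of the covariates, and have a power-law density with tail index $1<\alpha<2$. The selected response bandwidth diverges and the fitted density tends to zero. Nevertheless, under identification and nondegeneracy conditions, the index estimator is consistent if and only if $\alpha>4-2\sqrt2\approx1.17$. Below this value, the normalised profile likelihood has a random limit that depends on neither the link nor the true index.

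**JEL classification:** C13, C14, G22

**Keywords:** Heavy-tailed distributions, likelihood cross-validation, single-index models, consistency.

## 1 Introduction

In a single-index regression model, a response $Y$ is related to a $d$-dimensional vector of covariates $X$ through

$$Y=m(\theta_0'X)+\epsilon, \tag{1}$$

where the vector $\theta_0$ and the link $m$ are unknown. When $Y$ is an insurance loss, the error $\epsilon$ may well have a finite mean and an infinite variance.

For heavy-tailed data, Bolancé et al. (2018) recommend maximising a leave-one-out kernel estimate of the conditional likelihood (see also Bolancé et al., 2024). This estimate has one smoothing parameter, $h_1$, for the index and another, $h_2$, for the response. Their asymptotic theory takes $h_1$ and $h_2$ to be given sequences tending to zero, whereas the estimator they compute maximises over $\theta$, $h_1$ and $h_2$ together. We ask how heavy the tail of $\epsilon$ can be before this joint maximiser ceases to find $\theta_0$.

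Joint selection of an index and a bandwidth goes back to Härdle et al. (1993) for least squares, and was extended to M-estimation by Delecroix et al. (2006). Likelihoods based on an estimated conditional density were analysed by Delecroix et al. (2003) and, for censored data, by Bouaziz and Lopez (2010) and Strzalkowska-Kominiak and Cao (2013). These works use vanishing bandwidths. More recently, Xu et al. (2026) allowed fixed bandwidths in a likelihood based on residuals, with Gaussian covariates and Gaussian-mixture errors.

Without covariates, likelihood cross-validation is known to be sensitive to tails. Schuster and Gregory (1981) showed that the gaps between extreme observations can make it inconsistent. Hall (1987) described the interplay between the tails of the kernel and those of the density. Broniatowski et al. (1989) characterised consistency through the stability of the sample extremes. Our Theorem 1 is a conditional version of this phenomenon: for tail index $1<\alpha<2$, the selected $h_2$ diverges.

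One would then expect the index estimator to fail throughout this range. Our main result is that, with the Gaussian kernel and under the assumptions of Section 2, it remains consistent exactly when

$$\alpha>\alpha^*=4-2\sqrt2 .$$

To our knowledge, no consistency theory is available for this estimator when its response bandwidth diverges. We use no trimming and place no bounds on either smoothing parameter. For $\alpha<\alpha^*$ we also obtain the limit of the profile likelihood.

Section 2 defines the estimator and states the results. Section 3 interprets them for two families of errors, and Section 4 concludes. Appendix A contains the proofs.

## 2 The estimator

### 2.1 Maximum conditional likelihood with free smoothing parameters

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from (1), and let $K(x)=e^{-x^2/2}$. Define $w_{ii}=0$ and, for $j\ne i$,

$$w_{ij}=\frac{K\big(\theta'(X_i-X_j)/h_1\big)}{\sum_{k\ne i}K\big(\theta'(X_i-X_k)/h_1\big)} .$$

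The leave-one-out conditional log-likelihood is

$$\hat l_n(\theta,h_1,h_2)=\frac1n\sum_{i=1}^n\log\left\{\frac1{h_2\sqrt{2\pi}}\sum_{j\neq i}w_{ij}K\left(\frac{Y_i-Y_j}{h_2}\right)\right\}.$$

Let $\Theta\subset\mathbb R^d$ be a compact set containing $\theta_0$, for instance one on which the first coordinate equals 1. The estimator $(\hat\theta_n,\hat h_1,\hat h_2)$ is any measurable choice that maximises $n\hat l_n$, to within 1, over

$$\theta\in\Theta,\qquad 0<h_1\le\infty,\qquad 0<h_2<\infty .$$

The value $h_1=\infty$ gives equal weights and so ignores the covariates. We measure the profile likelihood relative to this case:

$$P_n(\theta)=\sup_{h_1,h_2}n\hat l_n(\theta,h_1,h_2)-\sup_{h_2}n\hat l_n(\theta,\infty,h_2).$$

### 2.2 Main results

We use the following conditions.

**A1:** The error is independent of $X$ and has a density $f$. For some $1<\alpha<2$ and positive constants $c,C,e_0$, we have $c\le|e|^{\alpha+1}f(e)\le C$ for $e\ge e_0$. On $e\le-e_0$, either the same bounds hold or $f=0$.

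**A2:** The vector $X$ is bounded and $m$ is continuous. The variables $\theta'X$, $\theta\in\Theta$, have densities that are Lipschitz on $\mathbb R$ with a common constant.

**A3:** For every $\eta>0$,
$$\inf_{\theta\in\Theta,\ |\theta-\theta_0|\ge\eta}E\operatorname{Var}\{m(\theta_0'X)\mid\theta'X\}>0.$$

**A4:** For some $\theta_1\in\Theta$, the variable $\{\theta_1'(X-EX)\}^2$ is not almost surely a function of $\theta_0'X$.

Condition A3 is the identification condition of least squares. Condition A4 holds, for example, if $X$ has a density and $\Theta$ contains a vector not proportional to $\theta_0$.

The first result locates the response bandwidth. Put

$$h_n^2=\frac1n\sum_{i=1}^n\min_{j\ne i}(Y_i-Y_j)^2 .$$

**Theorem 1.** *Under A1 and A2, $\hat h_2/h_n\to1$ in probability, and $h_n/n^{1/\alpha-1/2}$ is bounded away from zero and infinity in probability.*

The fitted conditional density is at most $1/(\hat h_2\sqrt{2\pi})$, so it tends to zero uniformly. The index can survive this.

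**Theorem 2.** *Assume A1 and A2.*

*a) If $\alpha>\alpha^*$ and A3 holds, then $\hat\theta_n\to\theta_0$ in probability.*

*b) If $\alpha\le\alpha^*$ and A4 holds, then $\liminf_nP(|\hat\theta_n-\theta_0|>\eta)>0$ for some $\eta>0$.*

To describe the second regime, let $\tilde X$ be an independent copy of $X$. For $\lambda\ge0$ define

$$\psi_{\theta,\lambda}(x)=E\left[\frac{K(\sqrt\lambda\,\theta'(X-x))}{E\{K(\sqrt\lambda\,\theta'(X-\tilde X))\mid X\}}\right]-1 .$$

Let $\mathcal Z(\theta,\lambda)$ be the centred Gaussian process with covariance $E\{\psi_{\theta,\lambda}(X)\psi_{\tilde\theta,\tilde\lambda}(X)\}$. Set

$$\mathcal Z^*(\theta)=\sup_{\lambda\ge0}\mathcal Z(\theta,\lambda),\qquad \sigma_n^2=\sum_{i=1}^n\{1-K(Y_i/h_n)\}^2 .$$

**Theorem 3.** *Assume A1, A2 and $\alpha<\alpha^*$. Then $\sigma_n$ is of exact order $n^{\alpha/4}$ in probability, and $P_n/\sigma_n$ converges weakly, in the uniform norm on $\Theta$, to the continuous process $\mathcal Z^*$. Consequently, for every relatively open $O\subset\Theta$,*

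$$\liminf_nP(\hat\theta_n\in O)\ge P\Big(\sup_O\mathcal Z^*>\sup_{\Theta\setminus O}\mathcal Z^*\Big).$$

The law of $\mathcal Z^*$ is determined by the law of $X$. It does not involve $m$, $\theta_0$ or $f$.

## 3 Application to heavy-tailed error distributions

The critical value arises from a competition between two terms, both made precise in Appendix A.

The first term carries the information about $\theta_0$. When $h_2$ is large, the kernel is nearly quadratic over the bulk of the responses. The likelihood then rewards weights that pair observations with similar values of $m(\theta_0'X)$. This reward has order $n/h_2^2\asymp n^{2-2/\alpha}$.

The second term is noise. About $nh_2^{-\alpha}\asymp n^{\alpha/2}$ errors are of size $h_2$ or larger, and any weight given to these observations is partly wasted. The total weight $\sum_iw_{ij}$ received by observation $j$ varies with $\theta$ and $h_1$. The likelihood therefore favours directions in which the large errors happen to receive little weight. This effect has order $n^{\alpha/4}$.

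The two orders agree when $\alpha^2-8\alpha+8=0$, that is, at $\alpha^*$.

Table 1: Exponents of $n$, and behaviour of the estimator under A1–A4.

| $\alpha$ | $\hat h_2$ | Signal | Noise | $\hat\theta_n$ |
|---|---|---|---|---|
| 1.1 | 0.409 | 0.182 | 0.275 | inconsistent |
| $4-2\sqrt2$ | 0.354 | 0.293 | 0.293 | inconsistent |
| 1.5 | 0.167 | 0.667 | 0.375 | consistent |
| 1.9 | 0.026 | 0.947 | 0.475 | consistent |

Condition A1 covers Student errors with $\alpha$ degrees of freedom. It also covers centred Champernowne errors with shape parameter $\alpha$, which are right-skewed.

Binary covariates are allowed. For example, take $m(t)=t$ and $\Theta=\{(1,\beta)':|\beta|\le2\}$. Let the first covariate be triangular on $[-2,2]$ and the second be an independent nondegenerate Bernoulli variable. Then A2–A4 hold. Ordinary least squares is consistent in this example for every $\alpha>1$, by the law of large numbers. Thus for $1<\alpha\le\alpha^*$ the likelihood method fails on data for which least squares succeeds.

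## 4 Conclusions

For additive errors with finite mean and a power-law tail of index below two, joint maximisation with the Gaussian kernel never recovers the conditional density. Under our assumptions, it recovers the index exactly when the tail index exceeds $4-2\sqrt2$. A sensible estimate of the index is therefore no evidence that the selected smoothing parameters are suitable for estimating the conditional distribution.

We have not obtained rates of convergence. The results also do not cover other kernels, tail indices outside $(1,2)$, or errors whose scale depends on the index, as in the simulations of Bolancé et al. (2018).

## Appendix A Proofs of Theorems 1–3

Conditions A1 and A2 are assumed throughout. Write

$$\lambda=h_1^{-2},\quad h=h_2,\quad T_i=\theta'X_i,\quad m_i=m(\theta_0'X_i),\quad a_n=n^{1/\alpha-1/2},\quad \nu_n=n^{\alpha/4}.$$

Note that $na_n^{-\alpha}=\nu_n^2$. The weight matrix is $w=w(\theta,\lambda)$, and $u=w(\theta,0)$ has all off-diagonal entries equal to $1/(n-1)$.

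Fix $M>1$ and let $\mathcal H=[a_n/M,Ma_n]$. The symbol $\Lambda$ denotes a fixed finite bound on $\lambda$. We write $A\lesssim B$ for $A\le CB$, where $C$ does not depend on $n,\theta,\lambda,h$. We write $A\preceq B$ if a further power of $\log n$ is allowed.

Define

$$L(y;w,h)=\sum_i\log\sum_jw_{ij}K\Big(\frac{y_i-y_j}h\Big),$$

so that $n\hat l_n=L(Y;w,h)-n\log(h\sqrt{2\pi})$. Finally, put

$$G(w,h)=L(\epsilon;w,h)-L(\epsilon;u,h),\qquad R_n(\theta,\lambda)=\frac1n\sum_{i,j}w_{ij}(m_i-m_j)^2,$$

$$v_j=\sum_iw_{ij}-1,\qquad Z_n(\theta,\lambda,h)=\sum_jv_jK(\epsilon_j/h).$$

The function $R_n$ is bounded, and $\sum_jv_j=0$.

**Proof of Theorem 1.** Let $\bar h_n$ be defined like $h_n$, with the errors in place of the responses. Since the $m_i$ are bounded, $|h_n-\bar h_n|\lesssim1$.

Each nearest-neighbour distance among the errors is at most $|\epsilon_i|+|\epsilon_1|+|\epsilon_2|$, and $\sum_i\epsilon_i^2=O_P(n^{2/\alpha})$. Hence $\bar h_n=O_P(a_n)$.

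For small $\delta$, some error exceeds $\delta n^{1/\alpha}$ with probability close to one. For $\eta<\delta/2$, the expected number of pairs with $\epsilon_i>\delta n^{1/\alpha}$ and $|\epsilon_i-\epsilon_j|\le\eta n^{1/\alpha}$ is $\lesssim\eta\delta^{-2\alpha-1}$. Taking $\eta$ small shows that $a_n/\bar h_n=O_P(1)$.

Bounding each weighted average by its largest kernel value gives, for all parameters,

$$\hat l_n\le-\log(h\sqrt{2\pi})-h_n^2/(2h^2).$$

Now take $w=u$ and $h=h_n$. The terms of $L(Y;u,h_n)$ with $|\epsilon_i|\le\sqrt{a_n}$ are uniformly $o_P(1)$. There are $o_P(n/\log n)$ other terms, each at least $-\min_{j\neq i}(Y_i-Y_j)^2/(2h_n^2)-\log n$. Therefore

$$\hat l_n(\theta,\infty,h_n)\ge-\log(h_n\sqrt{2\pi})-\tfrac12-o_P(1).$$

The function $\log x+1/(2x^2)$ has a unique, well-separated minimum at $x=1$. So $\hat h_2/h_n\to1$. The same argument shows that both suprema defining $P_n(\theta)$ may be restricted to $h/h_n=1+o_P(1)$, uniformly in $\theta$. ⊠

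The other theorems rest on four lemmas, proved afterwards. All their statements are uniform in $\theta\in\Theta$ and $h\in\mathcal H$.

**Lemma 1.** *Uniformly in $\lambda\ge0$,*
$$L(Y;w,h)=L(\epsilon;w,h)-\frac n{2h^2}\{R_n(\theta,\lambda)+o_P(1)\}.$$

**Lemma 2.** *Let $1/4\le\gamma<\alpha/2$ and $\kappa<\alpha(1/2+\gamma)/(\alpha+1)$. With probability tending to one, $G\le-n^\kappa$ for all $\lambda\ge n^{2\gamma}$.*

**Lemma 3.** *We have $\sup_{\lambda\le\sqrt n}|Z_n|=O_P(\nu_n)$. Moreover, $\sup_{\Lambda\le\lambda\le\sqrt n}|Z_n|/\nu_n$ tends to zero in probability as $n\to\infty$ and then $\Lambda\to\infty$. On $\lambda\le\Lambda$, the process $Z_n/\nu_n$ is asymptotically equicontinuous in $(\theta,\lambda,\log h)$.*

**Lemma 4.** *Uniformly in $\lambda\le\sqrt n$, we have $G\le Z_n+o_P(\nu_n)$. Uniformly in $\lambda\le\Lambda$, we have $G=Z_n+o_P(\nu_n)$.*

**Proof of Theorem 2 a).** Here $\nu_n=o(n/a_n^2)$. By Theorem 1 we may work on the event $\hat h_2\in\mathcal H$. Lemmas 2–4 give $G\le O_P(\nu_n)$ for all $\lambda$, and $|G|=O_P(\nu_n)$ for $\lambda\le\Lambda$.

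Compare the estimator with the point $(\theta_0,\Lambda,\hat h_2)$. By Lemma 1,

$$G\big(w(\hat\theta_n,\hat\lambda),\hat h_2\big)\ge\frac n{2\hat h_2^2}\{R_n(\hat\theta_n,\hat\lambda)-R_n(\theta_0,\Lambda)-o_P(1)\}. \tag{2}$$

The right-hand side is $O_P(n^{2-2/\alpha})$. As $\gamma\uparrow\alpha/2$, the bound on $\kappa$ in Lemma 2 tends to $\alpha/2$, which exceeds $2-2/\alpha$. Hence $\hat\lambda\le n^2$ with probability tending to one.

The upper bound on $G$ and (2) also give $R_n(\hat\theta_n,\hat\lambda)\le R_n(\theta_0,\Lambda)+o_P(1)$. By the law of large numbers, $R_n(\theta_0,\Lambda)$ has a limit. This limit tends to zero as $\Lambda\to\infty$, by continuity of $m$ and dominated convergence. Thus $R_n(\hat\theta_n,\hat\lambda)\to0$ in probability.

Now fix $(\theta,\lambda)$ and condition on $T_1,\dots,T_n$. The $m_i$ are then independent, so the conditional mean of $R_n$ is at least $n^{-1}\sum_i\operatorname{Var}(m_i\mid T_i)$. By Lemma 5 b) below, changing one $m_i$ changes $R_n$ by $O(1/n)$. The bounded differences inequality and Hoeffding's inequality give, for each $\delta>0$,

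$$P\big[R_n(\theta,\lambda)<E\operatorname{Var}\{m(\theta_0'X)\mid\theta'X\}-\delta\big]\le2e^{-c_\delta n}.$$

On $\lambda\le n^2$, the function $R_n$ has Lipschitz constant $O(n^2)$. A deterministic grid of polynomial size and A3 now show that $R_n$ is bounded away from zero, with probability tending to one, on $|\theta-\theta_0|\ge\eta$, $\lambda\le n^2$. ⊠

**Proof of Theorem 3 and Theorem 2 b).** Let $\alpha\le\alpha^*$, so that $n/a_n^2\le\nu_n$. Put

$$\bar\sigma_n^2=\sum_j\{1-K(\epsilon_j/\bar h_n)\}^2,\qquad\zeta_n(\theta)=\sup_{\lambda\le\sqrt n}Z_n(\theta,\lambda,\bar h_n)/\bar\sigma_n .$$

When $\bar h_n\in\mathcal H$, the quantity $\bar\sigma_n^2$ lies between constant multiples of $\#\{j:|\epsilon_j|>Ma_n\}$ and $\sum_j\min(1,\epsilon_j^2/a_n^2)$. Hence $\bar\sigma_n$ has exact order $\nu_n$. The triangle inequality gives

$$|\sigma_n-\bar\sigma_n|=O_P\big(\sqrt n/a_n+\nu_n|h_n/\bar h_n-1|\big)=o_P(\nu_n).$$

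Lemmas 2–4 show that $\sup_\lambda G=\sup_{\lambda\le\sqrt n}Z_n+o_P(\nu_n)$; note that both suprema are nonnegative. Together with Lemma 1, the last sentence of the proof of Theorem 1, and equicontinuity in $\log h$, this gives

$$\sup_\theta|P_n(\theta)-\bar\sigma_n\zeta_n(\theta)|\le C_0\,n/\bar h_n^2+o_P(\nu_n), \tag{3}$$

where $C_0$ depends only on the bound for $|m_i|$.

For fixed $(\theta,\lambda)$, the denominators of the weights are of exact order $n$, and the kernel functions form a smooth bounded family on a compact set. Therefore $\max_j|v_j-\psi_{\theta,\lambda}(X_j)|=O_P(n^{-1/2})$. Since $\sum_jv_j=0$,

$$Z_n(\theta,\lambda,\bar h_n)=-\sum_j\psi_{\theta,\lambda}(X_j)\{1-K(\epsilon_j/\bar h_n)\}+O_P(n^{-1/2}\nu_n^2).$$

The remainder is $o_P(\nu_n)$ because $\alpha<2$.

Given the errors, the sum is a weighted sum of independent, bounded, centred variables. Its weights lie in $[0,1]$, and $\bar\sigma_n\to\infty$. Lindeberg's theorem gives conditional finite-dimensional convergence of $Z_n/\bar\sigma_n$ to $\mathcal Z$.

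Lemma 3 supplies tightness. It also shows that $\mathcal Z$ has continuous paths that vanish uniformly as $\lambda\to\infty$. Thus $\zeta_n$ converges weakly to $\mathcal Z^*$, which is continuous. The same convergence holds conditionally on any events $E_n$ determined by the errors with $P(E_n)\ge1/2$, since such conditioning preserves both the finite-dimensional limits and tightness.

If $\alpha<\alpha^*$, the right-hand side of (3) is $o_P(\nu_n)$. This proves the convergence in Theorem 3. Its last assertion follows from the portmanteau theorem, because $\hat\theta_n$ maximises $P_n$ to within 1.

For Theorem 2 b), observe that in $L^2$, as $\lambda\downarrow0$,

$$\psi_{\theta_1,\lambda}(X)/\lambda\to-\tfrac12\big[\{\theta_1'(X-EX)\}^2-\operatorname{Var}(\theta_1'X)\big].$$

By A4, some $\psi_1=\psi_{\theta_1,\lambda_1}$ is not a function of $\theta_0'X$. Realise $\mathcal Z$ through an isonormal process on $L^2$. Its value at $\psi_1-E(\psi_1\mid\theta_0'X)$ is a nondegenerate normal variable, independent of its values at all functions of $\theta_0'X$. The latter include every $\psi_{\theta_0,\lambda}$. Hence $\mathcal Z^*(\theta_1)-\mathcal Z^*(\theta_0)$ exceeds any given constant with positive probability.

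Choose $x$ so that $E_n=\{2C_0n/\bar h_n^2\le x\bar\sigma_n\}$ has probability at least $1/2$ for large $n$. By continuity, for some $\eta>0$,

$$P\Big\{\mathcal Z^*(\theta_1)>\sup_{|\theta-\theta_0|\le\eta}\mathcal Z^*(\theta)+x+1\Big\}>0 .$$

Convergence conditional on $E_n$, together with (3), gives $\liminf_nP(|\hat\theta_n-\theta_0|>\eta)>0$. ⊠

We turn to the lemmas, starting with deterministic properties of the weights. Part a) below is the cone argument of Stone (1977). Part b) is a leave-one-out version of the covering argument of Devroye and Wagner (1980).

**Lemma 5.**

*a) For $z_1,\dots,z_n\in\mathbb R^2$, let $p_{ij}\propto e^{-|z_i-z_j|^2/2}$, $j\ne i$, have row sums one. Then $\sum_ip_{ij}\lesssim\log n$.*

*b) For all $\theta\in\mathbb R^d$ and $\lambda\ge0$, we have $\sum_iw_{ij}\lesssim1$.*

*c) For $\theta\in\Theta$, the row maxima $\omega_i=\max_jw_{ij}$ satisfy $\sum_i\omega_i\lesssim1+\sqrt\lambda$.*

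*d) Any set of matrices $w(\theta,\lambda)$ has a subset of at most $n^C$ elements that approximates every member entrywise to within $n^{-10}$.*

**Proof.** a) Divide the plane into six cones of angle $\pi/3$ with apex $z_j$. Order the points of one cone by their distance from $z_j$. The $r$-th point is at least as close to each of its predecessors as to $z_j$, so it gives $j$ weight at most $1/r$.

b) Put $z_i=\sqrt\lambda(T_i-T_j)$. By symmetry, consider only the points $i\ne j$ with $z_i\ge0$, and group them in cells $[k,k+1)$.

A cell containing $N\ge2$ points contributes at most $NK(k)/\{(N-1)K(1)\}\le2K(k)/K(1)$. Suppose a cell contains a single point $z_i$, and the preceding occupied cell, $[k',k'+1)$, contains $z_l$. Then

$$w_{ij}\le K(z_i)/K(z_i-z_l)\le K(z_l)\le K(k').$$

Each $k'$ occurs at most once, and the first occupied cell contributes a bounded amount. Summing proves b).

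c) The points $\sqrt\lambda T_i$ occupy $O(1+\sqrt\lambda)$ unit cells. Each cell contributes at most $2/K(1)$.

d) Each $\log(w_{ik}/w_{ij})$ is linear in the matrix $\lambda\theta\theta'$. Compare these linear functions with the levels $rn^{-12}$, for integers $|r|\le n^{13}$. Polynomially many hyperplanes in fixed dimension produce polynomially many sign patterns.

For two matrices with the same pattern, corresponding log-ratios either agree to within $n^{-12}$ or both lie beyond $\pm n$ on the same side. Since $w_{ij}=1/\sum_k(w_{ik}/w_{ij})$, the matrices agree to within $n^{-10}$ for large $n$. Choose one member for each pattern that occurs. ⊠

From now on we condition on the covariates. A bound holds *with overwhelming probability* if it fails with probability $O(e^{-c\log^2n})$. Such bounds hold simultaneously on the net in Lemma 5 d) and on any grid of $\mathcal H$ of polynomial size.

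**Proof of Lemma 1.** Put $\mu_{ij}=m_i-m_j$ and $x_{ij}=\epsilon_i-\epsilon_j+s\mu_{ij}$, for $0\le s\le1$. The derivative of $\log\sum_jw_{ij}K(x_{ij}/h)$ with respect to $s$ is

$$-h^{-2}\sum_jp_{ij}\mu_{ij}x_{ij},\qquad p_{ij}=\frac{w_{ij}K(x_{ij}/h)}{\sum_lw_{il}K(x_{il}/h)} .$$

Since $K$ decreases in $|x|$, we have $\sum_jp_{ij}|x_{ij}|\le\sum_jw_{ij}|x_{ij}|$. Also $p_{ij}\ge w_{ij}K(x_{ij}/h)$. Consequently,

$$\sum_j|p_{ij}-w_{ij}||x_{ij}|\le2\sum_j(w_{ij}-p_{ij})_+|x_{ij}|\le2\sum_jw_{ij}|x_{ij}|\{1-K(x_{ij}/h)\}.$$

Let $\chi(x)=|x|\min(1,x^2/a_n^2)$. By Lemma 5 b), the sum of the right-hand side over $i$ is $\lesssim\sum_i\{\chi(\epsilon_i)+\chi(1)\}$. This is $o_P(n)$, since $E|\epsilon|<\infty$. We may therefore replace $p$ by $w$. Integrating over $s$ gives

$$L(Y;w,h)-L(\epsilon;w,h)=-h^{-2}\Big\{\frac n2R_n+\sum_{i,j}w_{ij}\mu_{ij}(\epsilon_i-\epsilon_j)+o_P(n)\Big\}.$$

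The double sum has the form $\sum_i\beta_i\epsilon_i$, with $|\beta_i|\lesssim1$ and $\sum_i\beta_i=0$. Truncate the errors at a large constant. The truncated sum is uniformly $o_P(n)$, by Hoeffding's inequality and Lemma 5 d). The remainder is at most a constant times the sum of the discarded $|\epsilon_i|$, whose mean is an arbitrarily small multiple of $n$. ⊠

Lemmas 2 and 4 need some common preparation. Define

$$t(e)=\min(1,e^2/a_n^2),\qquad q(e)=P(|\epsilon-e|\le a_n/M),$$

and let $N_i$ count the $j\ne i$ with $|\epsilon_j-\epsilon_i|\le a_n/M$. By A1, $Et(\epsilon)\lesssim a_n^{-\alpha}$. Also $q(e)\ge1/2$ for $|e|\le a_n/(2M)$, while for all other $e$ with $f(e)>0$,

$$q(e)\gtrsim a_n|e|^{-\alpha-1}\gtrsim a_nf(e). \tag{4}$$

It follows that

$$E\{1(|\epsilon|\le y)/q(\epsilon)\}\lesssim1+y/a_n. \tag{5}$$

The conditional mean of $(1+N_i)^{-1}$ given $\epsilon_i$ is at most $\min\{1,1/(nq(\epsilon_i))\}$. Splitting at $y=(na_n)^{1/(\alpha+1)}$ gives

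$$E\sum_i(1+N_i)^{-1}\lesssim n^{\alpha/(2\alpha+2)}=o(\nu_n/\log n). \tag{6}$$

We regularise the kernel by setting $k=K+n^{-5}$, and we define

$$k_{ij}=k\Big(\frac{\epsilon_i-\epsilon_j}h\Big),\qquad r_i=\frac{\sum_jw_{ij}k_{ij}}{\sum_ju_{ij}k_{ij}},\qquad g_i=\log r_i .$$

Then $|g_i|\lesssim\log n$. Exchangeability of the other errors gives $E(r_i\mid\epsilon_i)=1$, so $E(g_i\mid\epsilon_i)\le0$.

If $N_i\ge1$, the unregularised denominator is $\gtrsim1/n$. The $i$-th term of $G$ is then at most $g_i+O(n^{-4})$. If $N_i=0$, that term is at most $\log n$. For $\lambda\le\Lambda$ all off-diagonal weights are of exact order $1/n$. In that case the first comparison is two-sided, and both the term and $g_i$ are bounded. By (6),

$$G\le\sum_ig_i+o_P(\nu_n),\quad\text{with equality for }\lambda\le\Lambda. \tag{7}$$

The $g_i$ change negligibly when $w$ is replaced by its representative in Lemma 5 d), and they are Lipschitz in $\log h$ with constant $O(\log n)$. Bounds for their sums therefore extend from the net to all parameters.

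Next, change one error $\epsilon_j$ from $e$ to $e'$. The function $\log k$ has range $O(\log n)$ and derivative $O(\sqrt{\log n})$. Each $\log k_{ij}$ therefore changes by at most

$$\Delta=C\log n\,\min(1,|e-e'|/a_n).$$

The term $g_j$ changes by at most $2\Delta$. For $i\ne j$, the change in $\log\sum_lw_{il}k_{il}$ is at most $\Delta$ times the larger of the shares of $j$ in this sum before and after the change. Each share is at most

$$\frac{w_{ij}K((\epsilon_i-\epsilon_j)/h)}{\sum_lw_{il}K((\epsilon_i-\epsilon_l)/h)}+w_{ij}.$$

Apply Lemma 5 a) to the points $(\sqrt\lambda T_l,\epsilon_l/h)$. The shares sum over $i$ to $O(\log n)$, and the same holds for $u$. Hence the absolute changes in all the $g_i$ sum to at most

$$C\log^2n\,\{t(e)^{1/2}+t(e')^{1/2}\}. \tag{8}$$

We use (8) through the following consequence of Freedman's (1975) inequality for the Doob martingale. Suppose that changing one argument from $e$ to $e'$ changes $\Gamma(\epsilon_1,\dots,\epsilon_n)$ by at most $c(e)+c(e')$. Then, with overwhelming probability,

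$$|\Gamma-E\Gamma|\lesssim\{nEc(\epsilon)^2\}^{1/2}\log n+\|c\|_\infty\log^2n. \tag{9}$$

**Proof of Lemma 2.** By (8) and (9), $\sum_ig_i$ is within $C\nu_n\log^3n$ of its mean, uniformly. It remains to bound the mean.

Let $J_i=\{j:w_{ij}\ge n^{-5}\}$. For $j\in J_i$, the distance $|T_i-T_j|$ exceeds the nearest-neighbour distance of $T_i$ by at most $n^{-\gamma}\sqrt{10\log n}$. These points lie in two intervals of that length. The index densities are uniformly bounded, so Chernoff's bound and a deterministic grid of slabs give $|J_i|\lesssim n^{1-\gamma}\log n$. This holds for all $i$, $\theta$ and $\lambda\ge n^{2\gamma}$, on a covariate event of probability tending to one.

Take $0<\delta<\gamma$, and define $y$ by $a_ny^{-\alpha-1}=n^{\gamma-1-\delta}$. Since $\gamma<\alpha/2$, the ratio $y/a_n$ grows polynomially. Given $\epsilon_i\in[y,2y]$, each of the following events has probability tending to one, uniformly.

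- No $j\in J_i$ has $|\epsilon_j-\epsilon_i|\le a_n\log n$. Indeed, the expected number of such $j$ is $\lesssim n^{-\delta}\log^2n$.
- We have $N_i\ge1$. Indeed, $nq(\epsilon_i)\gtrsim n^{\gamma-\delta}$.

On both events, the numerator of $r_i$ is $O(n^{-4})$ and its denominator is $\gtrsim1/n$. So $r_i\le1/2$.

Now $\log r\le r-1-c\,1(r\le1/2)$ for some $c>0$, and $Er_i=1$. Therefore

$$E\sum_ig_i\le-c'ny^{-\alpha}=-c'n^{\alpha(1/2+\gamma-\delta)/(\alpha+1)} .$$

For small $\delta$ the exponent exceeds $\kappa$. It also exceeds $\alpha/4$, because $\gamma\ge1/4$ and $\alpha<2$. The result follows from (7). ⊠

**Lemma 6.** *For each $\eta>0$ there is a covariate event of probability at least $1-\eta$ on which the following holds. If $|F|\lesssim1$, $\operatorname{Var}F(\epsilon)\le\sigma^2$ and $n\sigma^2\ge\sqrt n$, then, for all $\Lambda\ge0$ and with a constant independent of $\Lambda$,*

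$$\Big\|\sup_{\theta,\ \Lambda\le\lambda\le\sqrt n}\Big|\sum_jv_jF(\epsilon_j)\Big|\,\Big\|_2\lesssim\sqrt n\,\sigma\,(1+\Lambda)^{-1/32}.$$

*On $\lambda\le\Lambda$, the modulus of continuity of this sum in $(\theta,\lambda)$, at distance $\delta\le1$, has $L^2$ norm at most $C_\Lambda\sqrt n\,\sigma\,\delta^{1/2}$.*

**Proof.** Take the event on which the empirical and true probabilities of all slabs $\{x:\theta'x\in I\}$, with $I$ an interval, differ by at most $Cn^{-1/2}$. It has probability at least $1-\eta$ for suitable $C$, because slabs form a Vapnik–Chervonenkis class.

Let $n^{-1/4}\le h_1\le1$. Put $K_{ij}=K((T_i-T_j)/h_1)$ and $S_i=\sum_{j\ne i}K_{ij}$, and let $s_\theta$ be the density of $\theta'X$. Writing $K$ as a mixture of indicators of intervals and using A2, we obtain

$$S_i=nh_1\{\sqrt{2\pi}\,s_\theta(T_i)+O(h_1)\}.$$

Thus $|S_i-S_j|\lesssim nh_1(|T_i-T_j|+h_1)$. In the same way, $\sum_jK_{ij}(|T_i-T_j|+h_1)\lesssim nh_1^2$.

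Call $i$ thin if $S_i\le nh_1^{5/4}$. An interval of length $h_1$ that contains a thin point contains $O(nh_1^{5/4})$ points. Hence there are $O(nh_1^{1/4})$ thin points.

We have $v_j=\sum_{i\ne j}K_{ij}(S_i^{-1}-S_j^{-1})$. By Lemma 5 b), pairs involving a thin point contribute $O(nh_1^{1/4})$ to $\sum_j|v_j|$. By the preceding estimates, the remaining pairs contribute $O(nh_1^{1/2})$. Since $|v_j|\lesssim1$,

$$\Big(\frac1n\sum_jv_j^2\Big)^{1/2}\lesssim\lambda^{-1/16}\qquad(1\le\lambda\le\sqrt n).$$

For $p\ge4$ and any coefficients $c_j$ summing to zero, Rosenthal's inequality gives

$$\Big\|\sum_jc_jF(\epsilon_j)\Big\|_p\lesssim\sqrt n\,\sigma\Big\{\Big(\frac1n\sum_jc_j^2\Big)^{1/2}+n^{-1/8}\max_j|c_j|\Big\}.$$

Consider a block $\lambda\in[D,2D]$ with $D\ge1$, parametrised by $(\theta,\lambda/D)$. Differentiation and Lemma 5 b) show that each $v_j$ has Lipschitz constant $O(D)$. So the $L^p$ norm of the process is $\lesssim\sqrt n\sigma D^{-1/16}$, and that of its increments is $\lesssim\sqrt n\sigma D$ times the distance.

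Take $p=64(d+1)$, and cover the block by $O(D^{2(d+1)})$ balls of radius $D^{-2}$. By $L^p$ chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4), the supremum over one ball has $L^p$ norm $\lesssim\sqrt n\sigma D^{-1/16}$. The supremum over the block therefore has norm

$$\lesssim\sqrt n\,\sigma D^{-1/16+2(d+1)/p}=\sqrt n\,\sigma D^{-1/32}.$$

Sum over dyadic blocks. The same chaining bound handles $\lambda\le1$ and gives the modulus of continuity. ⊠

**Proof of Lemma 3.** Let $\varphi$ be a fixed polynomial multiplied by $K$. We first show that, for $h\in\mathcal H$,

$$\operatorname{Var}\varphi\Big(\frac{e-\epsilon}h\Big)\lesssim a_n^{-\alpha}(1+|e|/a_n)^{-\alpha-1}. \tag{10}$$

Bound the variance by the mean square of $\varphi((e-\epsilon)/h)-\varphi(e/h)$. For $|e|\le a_n$, this is $\lesssim Et(\epsilon)$.

For $|e|>a_n$, split according to the size of $\epsilon$. On $|\epsilon|\le|e|/2$, the squared difference is $\lesssim(|e|/a_n)^{-3}t(\epsilon)$, by rapid decay of $\varphi$ and $\varphi'$. The region $|\epsilon|>|e|/2$ contributes $\lesssim\varphi(e/h)^2|e|^{-\alpha}+a_n|e|^{-\alpha-1}$. This proves (10).

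Apply Lemma 6 with $F(y)=K(y/h)$, and with $h\,\partial F/\partial h$. By (10), we may take $\sqrt n\,\sigma\asymp\nu_n$ in both cases. Integrating the derivative over $\log h$ makes the bounds uniform on $\mathcal H$. The Cauchy–Schwarz inequality in that integral gives equicontinuity in $\log h$. ⊠

**Proof of Lemma 4.** Put $\rho_n=\log^8n$. Call row $i$ *near* if $|\epsilon_i|\le a_n\rho_n$, and *far* otherwise. By (7), it suffices to study $\sum_ig_i$.

*Step 1: far rows.* Let $\Gamma=\sum_{\rm far}g_i$, so that $E\Gamma\le0$. A change of one error within $[-a_n\rho_n/2,a_n\rho_n/2]$ changes $\Gamma$ by at most $n^{-3}$, because the constant $n^{-5}$ dominates the affected kernel values. Any other change alters $\Gamma$ by $O(\log^2n)$, by (8) and the bound on $|g_i|$. Thus (9) applies with

$$c(e)=C\log^2n\;1(|e|>a_n\rho_n/2)+n^{-3}.$$

It gives $|\Gamma-E\Gamma|\lesssim\nu_n\rho_n^{-\alpha/2}\log^3n+\log^4n=o(\nu_n)$, uniformly.

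For $\lambda\le\Lambda$, the $r_i$ are bounded away from zero and infinity, so $E\Gamma\ge-C\sum_iE(r_i-1)^2$. Condition on $\epsilon_i$ and on the unordered set of the other errors. The variance formula for a linear permutation statistic bounds the conditional variance of $r_i$ by

$$C\sum_{j\ne i}\Big(k_{ij}\Big/\sum_{l\ne i}k_{il}\Big)^2\lesssim(1+N_i)^{-1}.$$

By (6), $E\Gamma=o(\nu_n)$ in this case. So $\Gamma\le o_P(\nu_n)$ in general, and $\Gamma=o_P(\nu_n)$ for $\lambda\le\Lambda$.

*Step 2: rows with a large weight.* Steps 2 and 3 are carried out for each point of the net with $\lambda\le\sqrt n$. Put $\tau=n^{1/8}a_n^{-\alpha}$ and $B=\{i:\omega_i>\tau\}$. By Lemma 5 c), $|B|\lesssim n^{1/8}a_n^\alpha$. The set $B$ is empty for $\lambda\le\Lambda$ and large $n$.

For $n^{-5}/2\le x\le1$ we have $-\log x\lesssim(1-x)\log n$. Apply this to $x=\sum_ju_{ij}k_{ij}/(1+n^{-5})$. It gives

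$$g_i\le-\log x\lesssim\log n\,\Big\{t(\epsilon_i)+\frac1n\sum_jt(\epsilon_j)\Big\}.$$

By Bernstein's inequality, the rows in $B$ contribute at most $Cn^{1/8}\log n$, with overwhelming probability.

Let $w^*$ be $w$ with these rows replaced by the corresponding rows of $u$. Its entries are at most $\tau$, and its column sums $1+v_j^*$ are bounded. It remains to treat the near rows for $w^*$.

*Step 3: linearisation.* Let $\mathcal N=\{e:f(e)>0,\ |e|\le a_n\rho_n\}$ and $b(e)=Ek((e-\epsilon)/h)$. Then $b\gtrsim q$, so $1/b\preceq a_n^\alpha$ on $\mathcal N$ by (4). Define

$$\Psi(e,e')=1_{\mathcal N}(e)\Big\{\frac{k((e-e')/h)}{b(e)}-1\Big\},\qquad D_i(w)=\sum_jw_{ij}\Psi(\epsilon_i,\epsilon_j).$$

For a near row, $g_i$ computed with $w^*$ equals $\log\{1+D_i(w^*)\}-\log\{1+D_i(u)\}$.

If the entries of $w$ are $O(1/n)$, Bernstein's inequality gives $|D_i(w)|\lesssim\{nb(\epsilon_i)\}^{-1/2}\log n=o(1)$ for near rows, with overwhelming probability. By (5), $\sum_iD_i(w)^2=O_P(\rho_n\log^2n)$, uniformly. Using $\log(1+x)\le x$, we conclude that the near rows contribute at most

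$$\sum_{i,j}(w^*_{ij}-u_{ij})\Psi(\epsilon_i,\epsilon_j)+o_P(\nu_n), \tag{11}$$

with equality for $\lambda\le\Lambda$.

Now $E\Psi(e,\epsilon)=0$. Put $\xi(e')=E\Psi(\epsilon,e')$. Then $\Psi^\circ(e,e')=\Psi(e,e')-\xi(e')$ has mean zero in each argument separately. From (4) and (5),

$$\sup|\Psi|\preceq a_n^\alpha,\qquad\sup_e\{E|\Psi(e,\epsilon)|+E|\Psi(\epsilon,e)|\}\lesssim1,\qquad E\Psi(\epsilon_1,\epsilon_2)^2\preceq1 .$$

In particular, $\xi$ is bounded, and $\Psi^\circ$ satisfies the same estimates.

We use the inequality of Giné et al. (2000, Theorem 3.3), combined with the decoupling theorem of de la Peña and Montgomery-Smith (1995), in the following form. Suppose each $f_{ij}$ has mean zero in each argument, and $A^2$ bounds all of

$$\sup f_{ij}^2,\qquad\sum_{i,j}Ef_{ij}^2,\qquad\sup_{i,e}\sum_jEf_{ij}(e,\epsilon)^2,\qquad\sup_{j,e}\sum_iEf_{ij}(\epsilon,e)^2 .$$

Then $P\{|\sum_{i\ne j}f_{ij}(\epsilon_i,\epsilon_j)|>CAx^2\}\le Ce^{-x}$ for $x\ge1$.

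For $f_{ij}=w_{ij}^*\Psi^\circ$, the first two quantities are $\preceq n^{1/4}$, the second by Lemma 5 c). The last two are $\preceq\tau a_n^\alpha=n^{1/8}$. The same bounds hold for $u$. Hence the sum in (11) equals $\sum_jv_j^*\xi(\epsilon_j)$, up to an error $\preceq n^{1/8}=o(\nu_n)$.

By (5), $|\xi(e)-\xi(0)|\lesssim\min(1,\rho_n|e|/a_n)$, so $\operatorname{Var}\xi(\epsilon)\preceq a_n^{-\alpha}$. Also $|v_j-v_j^*|\lesssim1$ and $\sum_j|v_j-v_j^*|\le2|B|$. Bernstein's inequality therefore allows us to replace $v_j^*$ by $v_j$, with an error $\preceq n^{1/16}$.

The sum $\sum_jv_j\xi(\epsilon_j)$ changes negligibly under approximation by the net. We have thus proved, uniformly in $\lambda\le\sqrt n$,

$$G\le\sum_jv_j\xi(\epsilon_j)+o_P(\nu_n),\quad\text{with equality for }\lambda\le\Lambda. \tag{12}$$

*Step 4: the linear term.* Let $V(e)=\sum_jv_jK((e-\epsilon_j)/h)$, so that $V(0)=Z_n$. Since $\sum_jv_j=0$,

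$$\sum_jv_j\xi(\epsilon_j)=\int_{\mathcal N}V(e)\frac{f(e)}{b(e)}\,de .$$

Apply Lemma 6 and (10), integrating derivatives in $h$ and $e$ as in the proof of Lemma 3. For $|e|\le a_n\rho_n$, with suprema over $\theta$, $\lambda\le\sqrt n$ and $h\in\mathcal H$, we obtain

$$E\sup|V(e)|\lesssim\nu_n(1+|e|/a_n)^{-(\alpha+1)/2},\qquad E\sup|V(e)-V(0)|\lesssim\nu_n|e|/a_n .$$

Fix a large $R$ and split the integral into three regions.

- On $|e|\le\sqrt{a_n}$, we have $b=1+o(1)$, and the region has probability tending to one. Its contribution is $V(0)+o_P(\nu_n)$.
- On $\sqrt{a_n}<|e|\le Ra_n$, the function $b$ is bounded below by a constant depending on $R$, and the region has probability tending to zero. Its contribution is $o_P(\nu_n)$.
- On $|e|>Ra_n$, we have $f/b\lesssim1/a_n$ by (4). The expected supremum of its contribution is $\lesssim\nu_n\int_R^\infty x^{-(\alpha+1)/2}dx\lesssim\nu_nR^{(1-\alpha)/2}$.

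Since $\alpha>1$, letting $R\to\infty$ shows that the integral equals $Z_n+o_P(\nu_n)$, uniformly. Together with (12), this proves the lemma. ⊠
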